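\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage{algorithm, algorithmic}

\newtheorem{assumption}{\bf Assumption}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{remark}{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}

\title{\LARGE \bf Parameter Critic Convergence: a Short Proof \\ Through Comparison with the Ideal Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study policy search in which finite differences are taken on a learned approximation of the expected return, called a parameter critic. The convergence theorem of Cervi\~no, Kumar and Ribeiro bounds the average squared gradient along this method in terms of the average error of the critic. We prove that theorem in four displayed inequalities. The step taken is compared with the step that the exact directional derivative would produce, and Lipschitz continuity of the objective accounts for the difference. No smoothed objective, bias lemma or variance lemma is needed. The argument also shows that one of the four terms of the original bound can be deleted, and it avoids a step of the original proof in which a mean of squares is replaced by the square of a mean.
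\end{abstract}

\section{Introduction} \label{sec:intro}

An agent in an unknown environment can improve its policy by perturbing the policy parameters and comparing the returns. Since returns are noisy, Cervi\~no, Kumar and Ribeiro \cite{ckr} proposed to make the comparison on a \emph{parameter critic}, a function of the policy parameters fitted to all past rollouts. Their main result \cite[Theorem 1]{ckr} states that, with stepsize $T^{-1/2}$, the iterates $\theta_t$ satisfy
\begin{multline} \label{eq:original}
\frac1T\sum_{t=1}^T \E\|\nabla J(\theta_t)\|^2 \\
\le \mathcal{O}\left(\frac{1}{T^{1/2}}+\frac{\bar\varepsilon_T}{\mu}+\mu+\frac{\bar\varepsilon_T^2}{T^{1/2}\mu^2}\right).
\end{multline}
Here $J$ is the expected return, $\mu$ is the size of the perturbation, and $\bar\varepsilon_T$ is the time average of the uniform error of the critic.

The proof in \cite{ckr} follows the usual route for zeroth order methods \cite{ns,gl} and rests on three lemmas. The first, quoted from the literature, represents the gradient of a Gaussian smoothing of $J$. The second bounds the bias of the update, and the third bounds its second moment. The third is needed because $J$ is expanded to second order along the step actually taken, which squares the error of the critic.

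In this work we expand $J$ along an \emph{ideal step} instead, namely the one given by the exact directional derivative. The ideal step does not involve the critic. Because $J$ is Lipschitz, passing from it to the actual step costs at most a constant times the distance between the two. Every estimate then concerns a function of one real variable and holds for each realization, and an expectation is taken only once.

Besides removing all three lemmas, this gives \eqref{eq:original} without its last term and with explicit constants. It also closes a gap, since the argument in \cite{ckr} produces the average of the squared errors where \eqref{eq:original} has the smaller quantity $\bar\varepsilon_T^2$. The whole proof is Appendix~A, and it uses no cited result. Two examples, on which the proof does not depend, show that the gap affects the rate and that the term $\bar\varepsilon_T/\mu$ cannot be improved for general critics.

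\section{Policy Search as Black Box Optimization} \label{sec:background}

Let $J(\theta)$ be the expected cumulative reward of a policy with parameters $\theta\in\R^p$, over a finite or a discounted infinite horizon. The decision process matters only through the following two hypotheses, which are those of \cite{ckr}.

\begin{assumption} \label{asm:bounded} \textbf{(Boundedness)}
For some $\mathcal{J},\beta>0$ and all $\theta$, we have $|J(\theta)|\le\mathcal{J}$ and $\|\nabla J(\theta)\|\le\beta$.
\end{assumption}

\begin{assumption} \label{asm:smooth} \textbf{(Smoothness)}
For some $L,G>0$, the function $J$ is differentiable and $L$-Lipschitz, and $\nabla J$ is $G$-Lipschitz.
\end{assumption}

The method uses Gaussian perturbations and has no projection, so the domain is all of $\R^p$, as it implicitly is in \cite{ckr}. The constant $\beta$ will not be needed. Since $J$ is also $\beta$-Lipschitz, $L$ may be replaced by $\min\{L,\beta\}$ throughout. For $\bu\sim\mathcal{N}(0,I_p)$ we write
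\[
m_k:=\E\|\bu\|^k ,
\]
a finite number that depends only on $k$ and $p$.

\subsection{Zeroth Order Methods with Inexact Values}

Nesterov and Spokoiny \cite{ns} analyze Gaussian finite differences together with their limit $\langle\nabla J(\theta),\bu\rangle\bu$, which is the direction of our ideal step. The pointwise Taylor bound on the distance between the two is standard; see \cite[Lemma 1]{ye} for a recent use. Summing a one-step inequality to bound the average squared gradient is also standard \cite{gl}. We borrow all three ingredients.

For function values with uniformly bounded errors, the bias of the Gaussian estimator is bounded in \cite{bccs}, and nonconvex rates are derived in \cite{sdg}. A short general analysis of biased stochastic gradients is given in \cite{as}, and oracles of tunable accuracy are treated in \cite{wall}. The nonconvex convergence analyses in \cite{sdg,as,wall} go through the squared bias and the second moment of the update. Their bounds are therefore quadratic in the errors. This is an advantage when all errors are small, but a mean of squared errors is not controlled by $\bar\varepsilon_T$ uniformly in $T$, so these bounds do not directly give \eqref{eq:original}.

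Our comparison has two relatives. Perturbed iterate analysis \cite{mania} also relates an algorithm to an idealized one, and in \cite{fhl} a subquadratic remainder, supplied by H\"older smoothness, is used to avoid second moments of the noise. What we add is a division of labor within a single iteration: smoothness is applied to the ideal step, and Lipschitz continuity to the error.

\section{Convergence with Function Approximation} \label{sec:main}

A parameter critic is a continuous function $F(\theta,\omega)$ whose weights $\omega$ are trained so that $F(\cdot,\omega)$ approximates $J$. In \cite{ckr} it is a neural network. Its error at time $t$ and its average error are
\begin{equation} \label{eq:error}
\varepsilon_t:=\sup_\theta|F(\theta,\omega_t)-J(\theta)|,\qquad
\bar\varepsilon_T:=\frac1T\sum_{t=1}^T\varepsilon_t .
\end{equation}
The actor moves along a random direction $\bu_t$ in proportion to the slope that the critic reports,
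\begin{equation} \label{eq:slope}
d_t:=\frac{F(\theta_t+\mu\bu_t,\omega_t)-F(\theta_t-\mu\bu_t,\omega_t)}{2\mu}.
\end{equation}
Algorithm~\ref{alg:pc} restates the method. The actor uses $\omega_t$ rather than $\omega_{t+1}$, so $\bu_t$ is independent of $(\theta_t,\varepsilon_t)$. We use nothing else about the form of the critic or its training.

\begin{algorithm}[t]
\caption{Parameter Critic Method \cite[Algorithm 2]{ckr}}
\label{alg:pc}
\begin{algorithmic}
\REQUIRE $\theta_0$, $\omega_0$, perturbation $\mu>0$, stepsize $\eta>0$
\FOR{$t=0,1,\dots$}
\STATE Draw $\bu_t\sim\mathcal{N}(0,I_p)$ independently of the past
\STATE Roll out the policies $\theta_t\pm\mu\bu_t$ and store the results
\STATE Get $\omega_{t+1}$ from $\omega_t$ by a training step on the stored data
\STATE Set $\theta_{t+1}=\theta_t+\eta d_t\bu_t$, with $d_t$ as in \eqref{eq:slope}
\ENDFOR
\end{algorithmic}
\end{algorithm}

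\subsection{Comparison with the Ideal Step}

The number $d_t$ estimates the true slope $a=\langle\nabla J(\theta_t),\bu_t\rangle$. The ideal step, which leads to $\theta_t+\eta a\bu_t$, increases $J$ by $\eta a^2$ up to a term of order $\eta^2$, and the mean of $a^2$ over $\bu_t$ is $\|\nabla J(\theta_t)\|^2$. The actual step falls short of the ideal one in value by at most $L\eta|d_t-a|\,\|\bu_t\|$. These observations give the main result.

\begin{theorem} \label{thm:main}
Suppose that Assumptions \ref{asm:bounded} and \ref{asm:smooth} hold. For every $T\ge1$ and $\mu>0$, the iterates of Algorithm~\ref{alg:pc} with $\eta=T^{-1/2}$ obey
\begin{multline} \label{eq:main}
\frac1T\sum_{t=1}^T\E\|\nabla J(\theta_t)\|^2
\le\frac{4\mathcal{J}+GL^2m_4}{2T^{1/2}}\\
+Lm_1\frac{\E\bar\varepsilon_T}{\mu}+\frac{LGm_3}{2}\,\mu .
\end{multline}
In particular, \eqref{eq:original} holds, even with its last term deleted.
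\end{theorem}
\begin{proof}
The argument is given in Appendix~A.
\end{proof}

\begin{remark}
The errors $\varepsilon_t$ depend on the rollouts, although \cite{ckr} handles them as fixed numbers. Inequality \eqref{eq:main} implies \eqref{eq:original} whether $\bar\varepsilon_T$ is taken to be deterministic, is replaced by an almost sure upper bound, or is left random with an expectation on the right side. No second moment of the errors is required.
\end{remark}

The constant in \eqref{eq:original} depends on the dimension $p$. In the estimates of \cite{ckr}, the first three terms carry factors of order $p^2$, $\sqrt p$ and $\sqrt p$. Since $m_4=p(p+2)$ and $m_1\le\sqrt p$, inequality \eqref{eq:main} matches the first two, while $m_3$ has order $p^{3/2}$. This makes no difference to \eqref{eq:original}, but one integration by parts recovers the third factor as well.

\begin{proposition} \label{prop:dimension}
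Theorem~\ref{thm:main} remains true with $LGm_1\mu$ as the last term of \eqref{eq:main}.
\end{proposition}
\begin{proof}
The argument is given in Appendix~B.
\end{proof}

\section{Examples} \label{sec:examples}

We look at two critics whose errors are unevenly spread in time. The first separates Theorem~\ref{thm:main} from the bound that the second moment argument provides. The second attains the order $\bar\varepsilon_T/\mu$.

\subsection{A Critic that is Wrong Once}

Summing the one-step inequality in the appendix of \cite{ckr} yields a term of order
\begin{equation} \label{eq:meansquare}
\frac{1}{T^{1/2}\mu^2}\cdot\frac1T\sum_{t=1}^T\varepsilon_t^2 .
\end{equation}
The last display there has $\bar\varepsilon_T^2$ in place of $T^{-1}\sum_t\varepsilon_t^2$, but the latter can be $T$ times larger. Take $\varepsilon_1=1$, $\varepsilon_t=0$ for $t\ge2$, and $\mu=T^{-3/4}$. Then \eqref{eq:meansquare} equals $1$ and gives no convergence. The right side of \eqref{eq:original} is $\mathcal{O}(T^{-1/4})$, and Theorem~\ref{thm:main} confirms this rate.

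\subsection{A Critic that Stalls the Actor}

Let $p=1$, $J(\theta)=\sin\theta$, $\theta_0=0$ and $\eta=T^{-1/2}$, and fix an integer $1\le k\le T/54$. At times $t\le k$ use the critic
\[
F_t(x)=\sin x-c_t\,\mu\sin\frac{x-\theta_t}{\mu},\qquad
c_t=e^{(1-\mu^2)/2}\cos\theta_t ,
\]
and afterwards use $J$ itself. Since $|c_t|\le2$, we have $\bar\varepsilon_T/\mu\le2k/T$. For $t\le k$,
\[
d_t=\cos\theta_t\,\frac{\sin(\mu\bu_t)}{\mu}-c_t\sin\bu_t .
\]
The identity $\E[\bu\sin(\lambda\bu)]=\lambda e^{-\lambda^2/2}$ shows that $d_t\bu_t$ has mean zero given the past. Moreover $|d_t|\le3|\bu_t|$, so $\E[(d_t\bu_t)^2]\le27$. Hence $\E\theta_t^2\le27t/T\le1/2$ for $t\le k$. Using $\cos^2\theta\ge1-\theta^2$, we obtain
\[
\frac1T\sum_{t=1}^T\E|J'(\theta_t)|^2\ge\frac{k}{2T}\ge\frac{\E\bar\varepsilon_T}{4\mu}.
\]
For large $T$, choose $\mu=T^{-1/2}$ and $k=\lfloor T^{3/4}\rfloor$. The left side then has order $T^{-1/4}$, whereas $T^{-1/2}+\mu+(\bar\varepsilon_T/\mu)^2=\mathcal{O}(T^{-1/2})$. So in a theorem that uses only the error of the critic, the term $\bar\varepsilon_T/\mu$ can be neither dropped nor squared. This critic is chosen adversarially, and we do not claim that training would produce it.

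\section{Future Directions and Conclusion} \label{sec:conclusion}

The convergence theorem for the parameter critic follows from a Taylor bound on a line, one Lipschitz comparison and a telescoping sum. The proof of Theorem~\ref{thm:main} uses the law of the direction only through $\E[\bu\bu^\top]=I_p$ and $m_4<\infty$, so it applies unchanged to random signs and to suitably scaled coordinate or spherical directions. As in \cite{ckr}, the guarantee is expressed in terms of the error of the critic. Bounding that error for a network trained along the trajectory is a separate problem, which we have not addressed.

\appendix

\subsection{Proof of Theorem \ref{thm:main}}

We may assume $\E\bar\varepsilon_T<\infty$. Fix $t\in\{1,\dots,T\}$, put $r=\|\bu_t\|$, and let $\varphi(s)=J(\theta_t+s\bu_t)-J(\theta_t)$ and $a=\varphi'(0)=\langle\nabla J(\theta_t),\bu_t\rangle$. By Assumption~\ref{asm:smooth}, $\varphi$ is $Lr$-Lipschitz, so $|a|\le Lr$, and $\varphi'$ is $Gr^2$-Lipschitz, so
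\begin{equation} \label{eq:taylor}
|\varphi(s)-as|\le\tfrac12Gr^2s^2\qquad\text{for all }s\in\R .
\end{equation}
By \eqref{eq:error} and \eqref{eq:slope}, $d_t$ is within $\varepsilon_t/\mu$ of $(\varphi(\mu)-\varphi(-\mu))/(2\mu)$. Thus \eqref{eq:taylor} at $s=\pm\mu$ gives
\begin{equation} \label{eq:slopeerror}
|d_t-a|\le\frac{\varepsilon_t}{\mu}+\tfrac12Gr^2\mu .
\end{equation}
Now use the Lipschitz property of $\varphi$ to pass to the ideal step, and then apply \eqref{eq:taylor} at $s=\eta a$:
\begin{equation} \label{eq:compare}
\begin{split}
J(\theta_{t+1})&-J(\theta_t)=\varphi(\eta d_t)\\
&\ge\varphi(\eta a)-\eta Lr|d_t-a|\\
&\ge\eta a^2-\tfrac12\eta^2GL^2r^4-\eta Lr|d_t-a| .
\end{split}
\end{equation}
Since $\bu_t\sim\mathcal{N}(0,I_p)$ is independent of $(\theta_t,\varepsilon_t)$, we have $\E[a^2]=\E\|\nabla J(\theta_t)\|^2$ and $\E[r\varepsilon_t]=m_1\E\varepsilon_t$. Insert \eqref{eq:slopeerror} in \eqref{eq:compare}, divide by $\eta$ and take expectations:
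\begin{multline} \label{eq:onestep}
\E\|\nabla J(\theta_t)\|^2\le\frac{\E[J(\theta_{t+1})-J(\theta_t)]}{\eta}+\frac{\eta GL^2m_4}{2}\\
+Lm_1\frac{\E\varepsilon_t}{\mu}+\frac{LGm_3}{2}\,\mu .
\end{multline}
Average over $t=1,\dots,T$. The first term on the right telescopes to at most $2\mathcal{J}/(\eta T)$ by Assumption~\ref{asm:bounded}, and $\eta=T^{-1/2}$ gives \eqref{eq:main}. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:dimension}}

Keep the notation above and let $b=(\varphi(\mu)-\varphi(-\mu))/(2\mu)$, so that $|b|\le Lr$ and $|d_t-b|\le\varepsilon_t/\mu$. Comparing with $\varphi(\eta b)$ instead of $\varphi(\eta a)$ in \eqref{eq:compare} gives
\[
J(\theta_{t+1})-J(\theta_t)\ge\eta ab-\tfrac12\eta^2GL^2r^4-\eta Lr\frac{\varepsilon_t}{\mu}.
\]
Let $\E_t$ denote expectation over $\bu_t$ with the past fixed. As in \cite{ns}, the symmetry of $\bu_t$ and integration by parts against the Gaussian density give
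\[
\E_t[b\bu_t]=\mu^{-1}\E_t[J(\theta_t+\mu\bu_t)\bu_t]=\E_t\nabla J(\theta_t+\mu\bu_t),
\]
where the integration by parts is justified because $J$ and $\nabla J$ are bounded and continuous. The last vector is within $Gm_1\mu$ of $\nabla J(\theta_t)$, and $\|\nabla J(\theta_t)\|\le L$. Therefore
\[
\E_t[ab]=\langle\nabla J(\theta_t),\E_t[b\bu_t]\rangle\ge\|\nabla J(\theta_t)\|^2-LGm_1\mu .
\]
This yields \eqref{eq:onestep} with $LGm_1\mu$ as its last term, and averaging over $t$ completes the proof. \hfill$\blacksquare$

\end{document}
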